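\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\X}{X_{\mathrm{opt}}}

\title{A Direct Proof of the Penalization Theorem for Simple Bilevel
Optimization under H\"olderian Error Bounds}
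\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In simple bilevel optimization one seeks, among the minimizers of a convex
lower-level function, a point with the least upper-level value. Chen, Shi,
Jiang and Wang proved that, under an $\alpha$-H\"olderian error bound and for an
explicit penalty parameter, every approximate minimizer of the penalized
objective approximately solves the bilevel problem. Their proof uses an auxiliary
penalized problem and an exact penalty lemma, and a later analysis uses a
Kurdyka--\L{}ojasiewicz inequality for a value function. We give a proof that
needs none of these. It consists of one chain of inequalities and one division,
the same for every $\alpha\ge1$. The inequality of arithmetic and geometric means
then recovers the original constants. The proof also yields the smallest valid
penalty parameter, and the
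$\mathcal{O}(\sqrt{1/\epsilon^{\max\{\alpha,\beta\}}})$ complexity of the
accelerated penalty method follows without a case analysis.
\end{abstract}

\section{Introduction}

When a convex problem has many minimizers, as in over-parameterized regression
and ill-posed inverse problems, a second objective can be used to choose among
them. This leads to the simple bilevel optimization (SBO) problem
\begin{equation}\label{pb:P}
\min_{\x\in\R^n}F(\x)\quad\text{s.t.}\quad
\x\in\X:=\argmin_{\z\in\R^n}G(\z).\tag{P}
\end{equation}
Unless stated otherwise, $F,G:\R^n\to\R\cup\{+\infty\}$ are proper, closed and
convex, and $\X\neq\emptyset$. We write $G^*:=\min G$ and $F^*:=\inf_{\X}F$. The
value $F^*$ is taken to be finite, but it need not be attained.

With the residual $p(\x):=G(\x)-G^*\ge0$ and a parameter $\gamma>0$, the
penalized problem is
\begin{equation}\label{pb:pen}
\min_{\x\in\R^n}\Phi_\gamma(\x):=F(\x)+\gamma p(\x).\tag{$\mathrm{P}_\gamma$}
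\end{equation}
We call $\x$ \emph{$\epsilon$-optimal} for \eqref{pb:pen} if
$\Phi_\gamma(\x)\le\inf\Phi_\gamma+\epsilon$, and
\emph{$(\epsilon,\delta)$-optimal} for \eqref{pb:P} if
\[
F(\x)-F^*\le\epsilon,\qquad G(\x)-G^*\le\delta .
\]
The main theorem of \citet[Theorem 2.5]{chen2024} gives a value of $\gamma$ for
which the first property implies the second. Their complexity bounds rest on this
implication. The purpose of this paper is to give it a simpler proof, with the
same hypotheses and constants.

\subsection{Related work}

Comparing a point with its projection onto the feasible set is the classical
device of exact penalization \citep{clarke1983}. For error bounds with exponent
$\alpha=2$, \citet{shen2023} show that a bilevel solution nearly minimizes an
auxiliary function $\Phi_{\gamma^*}$, and then compare $\Phi_{\gamma^*}$ with
$\Phi_\gamma$. \citet{chen2024} extend this scheme to $\alpha>1$. For $\alpha=1$
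they prove both directions of an exact penalty lemma and give a second argument,
which uses minimizers of both problems.

More recently, \citet{song2026} analyzed the value function
$c\mapsto\min\{G(\x):F(\x)\le c\}$. They identify $-1/\gamma$ as one of its
subgradients, establish a Kurdyka--\L{}ojasiewicz (K\L) inequality for it, deduce
bounds for exact minimizers of $\Phi_\gamma$, and transfer these to inexact
minimizers. This gives the optimal order of $\gamma$ and, for $\alpha>1$, the
complexity $\tilde{\mathcal{O}}(\epsilon^{-(2\alpha-1)/(2\alpha)})$ for accuracy
$\mathcal{O}(\epsilon)$ at both levels.

The ingredients of our proof are known. The bound on $F^*-F(\x)$ by a multiple of
$p(\x)^{1/\alpha}$ appears in \citet[Proposition 1]{jiang2023}.
\citet{chen2024} and \citet{song2026} also derive it, and apply it to bound $F$
from below once the residual has been estimated. We use it to estimate the
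residual itself. The closest precedent is \citet[Theorem 1]{samadi2023}, who do
so for accelerated iterates when $F$ is smooth and $\alpha=1$, in which case the
resulting inequality is linear in $p(\x)$. \citet{cao2024} combine the same bound
with an estimate for a weighted sum of the two gaps, for a different algorithm.
That the upper-level estimate is immediate was also noted by
\citet{merchav2024}. Table~\ref{tab:compare} in Appendix~\ref{app:compare}
compares the proofs for the penalty method.

\subsection{Our approach}

We regard the basic inequality as a bound on $\gamma$ in terms of the residual.
An approximate minimizer $\x\notin\X$ satisfies $\gamma\le\Gamma(p(\x))$ for an
explicit, strictly decreasing function $\Gamma$. Hence $\gamma\ge\Gamma(\delta)$
forces $p(\x)\le\delta$, and no nonlinear inequality has to be solved. This has
three consequences.
\begin{itemize}
\item A single argument proves the penalization theorem, its companion lower
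bound, and its non-convex global version \citep[Theorems 2.5--2.7]{chen2024}.
Neither \eqref{pb:P} nor \eqref{pb:pen} is required to have a minimizer.
\item The argument loses nothing: $\Gamma(\delta)$ is exactly the smallest
penalty parameter that is valid for the whole problem class.
\item The complexity bound of \citet[Theorem 3.3]{chen2024} follows by
substitution. So does the above rate of \citet{song2026}, with no logarithmic
factor.
\end{itemize}

\section{The penalization framework}

We work under the two hypotheses of \citet{chen2024}.

\begin{assumption}\label{ass:F}
There is $l_F>0$ such that, for each $\y\in\X$, the set $\partial F(\y)$ is
nonempty and its elements have norm at most $l_F$.\footnote{\citet{chen2024} put
$l_F=\max_{\xi\in S}\|\xi\|$, where $S=\bigcup_{\y\in\X}\partial F(\y)$, and use
the nonemptiness of each $\partial F(\y)$ without comment. It is no extra
restriction. If $S$ is nonempty and bounded, then
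$\{\y\in\X:\partial F(\y)\ne\emptyset\}$ equals $\X\cap\operatorname{int}\dom F$,
and it is closed because $\partial F$ has a closed graph
\citep[Theorems 23.4 and 24.4]{rockafellar1970}. By connectedness it is all of
$\X$.}
\end{assumption}

\begin{assumption}[H\"olderian error bound]\label{ass:heb}
There are $\alpha\ge1$ and $\rho>0$ such that
$\dist(\x,\X)^\alpha\le\rho\,p(\x)$ for all $\x\in\dom G$.
\end{assumption}

Fix an accuracy $\epsilon>0$ and define
\begin{equation}\label{eq:Gamma}
\Gamma(s):=\frac{\epsilon+l_F(\rho s)^{1/\alpha}}{s}
=\frac{\epsilon}{s}+\frac{l_F\rho^{1/\alpha}}{s^{1-1/\alpha}},\qquad s>0 .
\end{equation}
Since $\alpha\ge1$, this function is strictly decreasing. The next lemma is the
core of the paper. All proofs are given in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:key}
Under Assumptions \ref{ass:F} and \ref{ass:heb}, let $\delta>0$ and
$\gamma\ge\Gamma(\delta)$. Every $\x$ with $\Phi_\gamma(\x)\le F^*+\epsilon$
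satisfies
\[
p(\x)\le\delta\qquad\text{and}\qquad
-l_F(\rho\delta)^{1/\alpha}\le F(\x)-F^*\le\epsilon .
\]
\end{lemma}

To obtain the theorem, it remains to check that its penalty parameter is at least
$\Gamma(\delta)$.

\begin{theorem}[{\citealp[Theorems 2.5 and 2.6]{chen2024}}]\label{thm:main}
Under Assumptions \ref{ass:F} and \ref{ass:heb}, take any $\epsilon,\beta>0$ and
set $\delta:=l_F^{-\beta}\epsilon^\beta$ and
\begin{equation}\label{eq:gamma}
\gamma:=
\begin{cases}
\rho l_F^\alpha(\alpha-1)^{\alpha-1}\alpha^{-\alpha}\epsilon^{1-\alpha}
 +2l_F^\beta\epsilon^{1-\beta}&\text{if }\alpha>1,\\[2pt]
\rho l_F+l_F^\beta\epsilon^{1-\beta}&\text{if }\alpha=1.
\end{cases}
\end{equation}
Then each $\epsilon$-optimal point $\x$ of \eqref{pb:pen} is
$(\epsilon,\delta)$-optimal for \eqref{pb:P}, and
$F(\x)-F^*\ge-l_F(\rho\delta)^{1/\alpha}$.
\end{theorem}

The threshold in Lemma~\ref{lem:key} cannot be lowered.

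\begin{proposition}\label{prop:sharp}
Let $\alpha\ge1$, let $\rho,l_F,\epsilon,\delta>0$, and let
$0<\gamma<\Gamma(\delta)$. There is a one-dimensional instance satisfying
Assumptions \ref{ass:F} and \ref{ass:heb} with these constants in which some
$\epsilon$-optimal point of \eqref{pb:pen} has residual greater than $\delta$.
\end{proposition}

In particular, the scalar inequality $\gamma\ge\Gamma(\delta)$, which is the only
computation in our proof of Theorem~\ref{thm:main}, is itself implied by that
theorem. For exact minimizers, the necessity of the order
$\delta^{1/\alpha-1}$ is due to \citet[Corollary 7]{song2026}.

\subsection{Non-convex and non-Lipschitz upper levels}\label{sec:ext}

The proof of Lemma~\ref{lem:key} uses Assumption~\ref{ass:F} and the convexity of
$F$ only to obtain
\begin{equation}\label{eq:calm}
F^*-F(\x)\le l_F\dist(\x,\X)\qquad\text{for all }\x\in\dom F.
\end{equation}
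This inequality is available in other settings too.

\begin{theorem}\label{thm:ext}
Lemma~\ref{lem:key} and Theorem~\ref{thm:main} remain true when
Assumption~\ref{ass:F} is replaced by either of the following conditions.
\begin{enumerate}
\item[(a)] $F$ is $l_F$-Lipschitz on $\dom F\supseteq\X$ and is possibly
non-convex.
\item[(b)] $F$ is the sum of a convex function $h:\R^n\to\R$ and the indicator of
a closed convex set containing $\X$, problem \eqref{pb:P} has a solution $\x^*$,
and $l_F>0$ bounds the norms of the elements of $\partial h(\x^*)$.
\end{enumerate}
\end{theorem}

Case (a) gives Theorem 2.7 of \citet{chen2024}, whose proof also relies on the
inclusion $\X\subseteq\dom F$. Case (b) covers the upper-level structure in
\citet[Assumption 5]{song2026}, and its proof follows
\citet[inequality (11)]{samadi2023}.

\section{Main algorithm}

We now turn to composite objectives $F=f_1+f_2$ and $G=g_1+g_2$.

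\begin{assumption}\label{ass:comp}
The functions $f_1,g_1:\R^n\to\R$ are convex, and their gradients are Lipschitz
with constants $L_{f_1}$ and $L_{g_1}$, not both zero. The functions $f_2,g_2$
are proper, closed and convex, and the proximal mappings of $f_2+\gamma g_2$ can
be evaluated.
\end{assumption}

Put $\phi:=f_1+\gamma(g_1-G^*)$, $\psi:=f_2+\gamma g_2$ and
$L:=L_{f_1}+\gamma L_{g_1}$, so that $\Phi_\gamma=\phi+\psi$. The method PB-APG
of \citet{chen2024} applies the accelerated proximal gradient iteration to this
sum. Its momentum parameters satisfy $t_{-1}=t_0=1$ and
\begin{equation}\label{eq:t}
\frac{1-t_{k+1}}{t_{k+1}^2}\le\frac1{t_k^2},\qquad
0<t_k\le\frac2{k+2}\qquad(k\ge0).
\end{equation}
Examples are $t_k=2/(k+2)$ and the \emph{FISTA sequence} \citep{beck2009}, which
is defined by equality in the first condition. The value $G^*$ is not needed to
run the method or to compare its iterates.

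\begin{algorithm}[ht]
\caption{PB-APG}\label{alg:apg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\gamma,\epsilon,R>0$, $\x_{-1}=\x_0\in\R^n$, and
$\{t_k\}$ as in \eqref{eq:t}.
\State Let $K$ be the least positive integer with $2LR^2/(K+1)^2\le\epsilon$.
\For{$k=0,\dots,K-1$}
\State $\y_k=\x_k+t_k(t_{k-1}^{-1}-1)(\x_k-\x_{k-1})$
\State $\x_{k+1}=\prox_{\psi/L}\big(\y_k-\nabla\phi(\y_k)/L\big)$
\EndFor
\State \textbf{Output:} a point $\hat\x\in\{\x_1,\dots,\x_K\}$ with the least
value of $F+\gamma G$.
\end{algorithmic}
\end{algorithm}

Like \citet{chen2024}, we use the standard single-level rate of this iteration
\citep{beck2009,tseng2008}. We state it for an arbitrary comparison point, as in
\citet[Lemma 4]{samadi2023}, and reproduce the usual proof for completeness.

\begin{lemma}\label{lem:apg}
Under Assumption~\ref{ass:comp}, every $\bu\in\dom\Phi_\gamma$ satisfies
\[
\Phi_\gamma(\hat\x)\le\Phi_\gamma(\bu)+\frac{2L\|\x_0-\bu\|^2}{(K+1)^2}.
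\]
If $\bu$ minimizes $\Phi_\gamma$, or if $\{t_k\}$ is the FISTA sequence, the same
bound holds with $\x_K$ in place of $\hat\x$.
\end{lemma}

\begin{theorem}\label{thm:apg}
Let Assumptions \ref{ass:F}, \ref{ass:heb} and \ref{ass:comp} be in force. Take
$\epsilon,\beta>0$, put $\delta:=l_F^{-\beta}\epsilon^\beta$, and let $\gamma$ be
either the parameter \eqref{eq:gamma} or $\Gamma(\delta)$. Let
$R\ge\|\x_0-\bu\|$, where $\bu$ solves \eqref{pb:P} or \eqref{pb:pen}. Then
$\hat\x$ is $(\epsilon,\delta)$-optimal for \eqref{pb:P}. So is $\x_K$, if $\bu$
solves \eqref{pb:pen} or $\{t_k\}$ is the FISTA sequence. For $\epsilon\le l_F$,
\[
K\le1+R\sqrt{\frac{2L_{f_1}}{\epsilon}}
 +R\sqrt{\frac{2(\rho+2)\,l_F^{\,m}L_{g_1}}{\epsilon^{m}}},
\qquad
m:=\begin{cases}
\max\{\alpha,\beta\}&\text{for $\gamma$ in \eqref{eq:gamma}},\\
\max\{1+\beta-\beta/\alpha,\ \beta\}&\text{for }\gamma=\Gamma(\delta).
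\end{cases}
\]
\end{theorem}

The first choice of $\gamma$ gives Theorem 3.3 of \citet{chen2024} with explicit
constants. The second has a smaller exponent whenever $\alpha>\max\{1,\beta\}$.
At $\beta=1$ it gives $K=\mathcal{O}(\epsilon^{-(2\alpha-1)/(2\alpha)})$. This
exponent was obtained for the penalty method by \citet{song2026}, and earlier for
a different method by \citet{cao2024}. The proof of Theorem~\ref{thm:apg} applies
unchanged when Assumption~\ref{ass:F} is replaced by condition (b) of
Theorem~\ref{thm:ext}.

\begin{remark}
We have made explicit two conditions that \citet{chen2024} use through the FISTA
rate they cite \citep[Theorem 10.34]{beck2017}. The first is smoothness of $f_1$
and $g_1$ on all of $\R^n$, since $\y_k$ may leave $\dom\Phi_\gamma$. The second
is the bound $t_k\le2/(k+2)$. The first condition in \eqref{eq:t} alone would
allow $t_k\equiv1$, which is the unaccelerated method. Neither condition plays a
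role in Theorem~\ref{thm:main}.
\end{remark}

\section{Conclusion}

The penalization theorem for SBO follows from the inequality
$\gamma\le\Gamma(p(\x))$ and the monotonicity of $\Gamma$. This argument treats
all H\"olderian exponents together, applies directly to inexact minimizers, and
gives the exact threshold for the penalty parameter. Any solver that reaches the
level $\Phi_\gamma\le F^*+\epsilon$ therefore comes with a guarantee for the
bilevel problem.

\begin{thebibliography}{99}

\bibitem[Beck(2017)]{beck2017}
A.~Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.

\bibitem[Beck and Teboulle(2009)]{beck2009}
A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding algorithm for
linear inverse problems. \emph{SIAM Journal on Imaging Sciences},
2(1):183--202, 2009.

\bibitem[Cao et~al.(2024)]{cao2024}
J.~Cao, R.~Jiang, E.~Yazdandoost Hamedani, and A.~Mokhtari. An accelerated
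gradient method for convex smooth simple bilevel optimization.
arXiv:2402.08097, 2024.

\bibitem[Chen et~al.(2024)]{chen2024}
P.~Chen, X.~Shi, R.~Jiang, and J.~Wang. Penalty-based methods for simple bilevel
optimization under H\"olderian error bounds. In \emph{Advances in Neural
Information Processing Systems}, 2024. arXiv:2402.02155.

\bibitem[Clarke(1983)]{clarke1983}
F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.

\bibitem[Jiang et~al.(2023)]{jiang2023}
R.~Jiang, N.~Abolfazli, A.~Mokhtari, and E.~Yazdandoost Hamedani. A conditional
gradient-based method for simple bilevel optimization with convex lower-level
problem. In \emph{AISTATS}, PMLR 206:10305--10323, 2023.

\bibitem[Merchav et~al.(2024)]{merchav2024}
R.~Merchav, S.~Sabach, and M.~Teboulle. Dynamic FISTA for convex composite
bi-level optimization. arXiv:2407.21221, 2024.

\bibitem[Rockafellar(1970)]{rockafellar1970}
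R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Samadi et~al.(2023)]{samadi2023}
S.~Samadi, D.~Burbano, and F.~Yousefian. Achieving optimal complexity guarantees
for a class of bilevel convex optimization problems. arXiv:2310.12247, 2023.

\bibitem[Shen et~al.(2023)]{shen2023}
H.~Shen, Q.~Xiao, and T.~Chen. On penalty-based bilevel gradient descent method.
arXiv:2302.05185, 2023. Conference version by H.~Shen and T.~Chen in
\emph{ICML}, 2023.

\bibitem[Song et~al.(2026)]{song2026}
W.~Song, X.~Shi, and R.~Jiang. Sharp regularization bounds for simple bilevel
optimization: A value function approach. arXiv:2612.28016, 2026.

\bibitem[Tseng(2008)]{tseng2008}
P.~Tseng. On accelerated proximal gradient methods for convex-concave
optimization. Manuscript, 2008.

\end{thebibliography}

\appendix

\section{Comparison between proofs}\label{app:compare}

\begin{table}[ht]
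\centering\small
\caption{Proofs of a residual bound for the penalty method. Each one compares a
point with its projection onto $\X$ and applies the error bound. The last column
lists the remaining steps.}
\label{tab:compare}
\begin{tabular}{llp{7.4cm}}
\toprule
Proof & Scope & Remaining steps\\
\midrule
\citet{samadi2023} & $\alpha=1$, smooth $F$ &
Optimality condition at a solution of \eqref{pb:P}; rearrangement of a linear
inequality.\\[2pt]
\citet{shen2023} & $\alpha=2$ &
Scalar minimization; near-optimality of a solution of \eqref{pb:P} for
$\Phi_{\gamma^*}$; comparison of $\Phi_{\gamma^*}$ with $\Phi_\gamma$.\\[2pt]
\citet{chen2024} & $\alpha\ge1$ &
The preceding three steps for $\alpha>1$; a two-way exact penalty lemma and a
second comparison for $\alpha=1$.\\[2pt]
\citet{song2026} & $\alpha\ge1$ &
Properties of the value function; multiplier lemma; K\L{} inequality; transfer to
inexact minimizers; separate treatment of $\alpha=1$.\\[2pt]
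This paper & $\alpha\ge1$ &
Division by $p(\x)$; the AM--GM inequality to match the constants in
\eqref{eq:gamma}.\\
\bottomrule
\end{tabular}
\end{table}

\section{Proofs of main results}\label{app:proofs}

Sections \ref{app:key} and \ref{app:main} together form the complete proof of
Theorem~\ref{thm:main}.

\subsection{Proof of Lemma \ref{lem:key}}\label{app:key}

\begin{proof}
By hypothesis, $F(\x)$ and $p(\x)$ are finite. Let $\bar\x$ be the point of $\X$
nearest to $\x$. Then
\begin{equation}\label{eq:chain}
\gamma p(\x)-\epsilon\;\le\;F^*-F(\x)\;\le\;F(\bar\x)-F(\x)
\;\le\;l_F\|\x-\bar\x\|\;\le\;l_F\big(\rho\,p(\x)\big)^{1/\alpha}.
\end{equation}
The four steps use, in order, the hypothesis on $\x$, the inclusion
$\bar\x\in\X$, the subgradient inequality at $\bar\x$, and the error bound.

If $p(\x)>0$, adding $\epsilon$ to the two ends and dividing by $p(\x)$ gives
$\Gamma(p(\x))\ge\gamma\ge\Gamma(\delta)$. Since $\Gamma$ is strictly decreasing,
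$p(\x)\le\delta$. Thus $0\le p(\x)\le\delta$ in every case, and \eqref{eq:chain}
yields $-\epsilon\le F^*-F(\x)\le l_F(\rho\delta)^{1/\alpha}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Since $\Phi_\gamma=F$ on $\X$, we have
$\Phi_\gamma(\x)\le\inf\Phi_\gamma+\epsilon\le F^*+\epsilon$. By
Lemma~\ref{lem:key} it suffices to check that $\gamma\ge\Gamma(\delta)$. For
$\alpha=1$, both sides equal $\rho l_F+\epsilon/\delta$. For $\alpha>1$, write
\eqref{eq:gamma} as $\gamma=\gamma^*+2\epsilon/\delta$. The AM--GM inequality
with weights $1/\alpha$ and $1-1/\alpha$ gives
\[
l_F(\rho\delta)^{1/\alpha}
=(\alpha\gamma^*\delta)^{1/\alpha}
 \Big(\frac{\alpha\epsilon}{\alpha-1}\Big)^{1-1/\alpha}
\le\gamma^*\delta+\epsilon ,
\]
which says that $\Gamma(\delta)\le\gamma^*+2\epsilon/\delta=\gamma$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}

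\begin{proof}
By continuity there is $s>\delta$ with $\gamma\le\Gamma(s)$. Put
$a:=(\rho s)^{1/\alpha}$. Let $F(x):=-l_Fx$ on $\R$, and let $G(x):=sx/a$ on
$[0,a]$ and $G(x):=+\infty$ elsewhere. Then $\X=\{0\}$ and
Assumption~\ref{ass:F} holds. Assumption~\ref{ass:heb} holds because
$x^\alpha\le a^{\alpha-1}x=\rho G(x)$ on $[0,a]$.

The function $\Phi_\gamma$ is linear on its domain $[0,a]$, with
$\Phi_\gamma(0)=0$ and $\Phi_\gamma(a)=\gamma s-l_Fa\le\epsilon$. Hence
$\Phi_\gamma(a)-\min\Phi_\gamma=\max\{\Phi_\gamma(a),0\}\le\epsilon$, whereas
$p(a)=s>\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ext}}

\begin{proof}
It suffices to prove \eqref{eq:calm}, which replaces the two middle steps of
\eqref{eq:chain}. Let $\x\in\dom F$ and let $\bar\x$ be its projection onto $\X$.
In case (a), $F^*-F(\x)\le F(\bar\x)-F(\x)\le l_F\|\x-\bar\x\|$.

In case (b), $\x^*$ minimizes the finite convex function $h$ over the convex set
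$\X$. The first-order optimality condition
\citep[Theorem 27.4]{rockafellar1970} provides $\xi\in\partial h(\x^*)$ with
$\langle\xi,\y-\x^*\rangle\ge0$ for all $\y\in\X$. Therefore
\[
F^*-F(\x)=h(\x^*)-h(\x)\le\langle\xi,\x^*-\x\rangle
\le\langle\xi,\bar\x-\x\rangle\le l_F\|\x-\bar\x\|.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:apg}}

\begin{proof}
The point $\x_{k+1}$ minimizes the $L$-strongly convex function
\[
\w\mapsto\phi(\y_k)+\langle\nabla\phi(\y_k),\w-\y_k\rangle
+\tfrac L2\|\w-\y_k\|^2+\psi(\w),
\]
which lies between $\Phi_\gamma(\w)$ and
$\Phi_\gamma(\w)+\frac L2\|\w-\y_k\|^2$. Hence, for every $\w$,
\begin{equation}\label{eq:prox}
\Phi_\gamma(\x_{k+1})+\tfrac L2\|\w-\x_{k+1}\|^2
\le\Phi_\gamma(\w)+\tfrac L2\|\w-\y_k\|^2 .
\end{equation}
Set $\z_k:=\x_{k-1}+(\x_k-\x_{k-1})/t_{k-1}$. Then $\z_0=\x_0$,
$\y_k=(1-t_k)\x_k+t_k\z_k$ and $\x_{k+1}=(1-t_k)\x_k+t_k\z_{k+1}$. Write
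$v_k:=\Phi_\gamma(\x_k)-\Phi_\gamma(\bu)$ and $D_k:=\frac L2\|\bu-\z_k\|^2$.
Taking $\w=(1-t_k)\x_k+t_k\bu$ in \eqref{eq:prox} and using convexity, we get
\[
v_1+D_1\le D_0,\qquad
\frac{v_{k+1}}{t_k^2}+D_{k+1}\le\frac{1-t_k}{t_k^2}\,v_k+D_k\quad(k\ge1).
\]
By \eqref{eq:t}, the last expression is at most $v_k/t_{k-1}^2+D_k$ if $v_k\ge0$
or if $\{t_k\}$ is the FISTA sequence. When this holds for all $1\le k<K$,
induction gives $v_K\le t_{K-1}^2D_0\le4D_0/(K+1)^2$. This is the asserted bound
for $\x_K$, and hence for $\hat\x$. It applies in particular when $\bu$ minimizes
$\Phi_\gamma$. In the remaining case $v_k<0$ for some $1\le k<K$, and then
$\Phi_\gamma(\hat\x)<\Phi_\gamma(\bu)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:apg}}

\begin{proof}
For either choice of $\bu$ we have $\Phi_\gamma(\bu)\le F^*$.
Lemma~\ref{lem:apg} and the definition of $K$ give
$\Phi_\gamma(\hat\x)\le F^*+\epsilon$, and the same bound for $\x_K$ in the two
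stated cases. Both choices of $\gamma$ are at least $\Gamma(\delta)$ by
Section~\ref{app:main}, so Lemma~\ref{lem:key} gives
$(\epsilon,\delta)$-optimality.

For every $\epsilon>0$, the definition of $K$ implies
\[
K\le1+R\sqrt{2L/\epsilon}
\le1+R\sqrt{2L_{f_1}/\epsilon}+R\sqrt{2L_{g_1}\gamma/\epsilon}.
\]
Put $r:=l_F/\epsilon$. The parameter \eqref{eq:gamma} satisfies
$\gamma/\epsilon\le\rho r^\alpha+2r^\beta$, and
$\Gamma(\delta)/\epsilon=\rho^{1/\alpha}r^{1+\beta-\beta/\alpha}+r^\beta$. Since
$\rho^{1/\alpha}\le\rho+1$, each of these is at most $(\rho+2)r^m$ for the
corresponding $m$ when $r\ge1$.
\end{proof}

\end{document}
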